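# Learning in Games with Delay in Place of Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

Flaspohler et al. (2021) showed that a learner with delayed feedback is an optimistic learner with a bad hint. We ask whether that hint can be a good one, and we test it on a signature task of optimism: making gradient play converge in zero-sum games. If feedback arrives in order, gradient play never approaches the equilibrium of a bilinear game. If feedback can arrive out of order, delay alone suffices. We give an i.i.d. delay law under which hint-free play with a constant positive step size converges in every unconstrained monotone game with condition number $\kappa$, reaching accuracy $\epsilon$ in $O(\kappa^4\log(1/\epsilon))$ rounds. A new waterbed inequality shows that this rate is optimal among all oblivious schedules of delays and nonnegative step sizes shared by the players, even if gradients may be reused.

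## 1 Introduction

In a repeated game, each player is an online learner whose losses are generated by the others. The simplest learning rule, a step against one's own gradient, fails to find equilibria. In the game $\min_x\max_y xy$, the joint play spirals outward for every positive step size. The standard repair is *optimism*: each player adds a hint that guesses its next gradient, and the spiral turns inward (Daskalakis et al., 2018).

Delayed feedback is usually seen as working in the opposite direction. Flaspohler et al. (2021) made the relation exact by showing that a delayed learner is an optimistic learner whose hint cancels the gradients it has not yet seen. They regard this hint as bad and bound the harm it does. Later work on delayed games offsets that harm with stronger or better-placed optimism (Fujimoto et al., 2025; 2026; Esposito et al., 2026).

The reduction itself, however, says nothing about the sign of the effect. We therefore ask whether the hint implicit in a delay can do the work of optimism, and at what price. We prove:

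1. In-order delays never help in bilinear games, whatever the step sizes (Thm. 1).
2. Suitable i.i.d. delays make hint-free gradient play converge globally and linearly, in bilinear and nonlinear monotone games alike (Thm. 2).
3. Every method that never retracts a gradient obeys a waterbed inequality: progress in some games must be paid for by divergence in others (Thm. 4).
4. The optimal complexity of convergence by delay is $\Theta(\kappa^4\log(1/\epsilon))$ (Thms. 2 and 5).

Optimism needs only $O(\kappa^2\log(1/\epsilon))$ rounds in bilinear games (Mokhtari et al., 2020). Our results therefore do not give a faster solver. They show that delay can replace optimism, and they determine the cost.

**Notation** We write $|\cdot|$ for the Euclidean norm and $g_{a:b}=\sum_{s=a}^b g_s$, with empty sums equal to zero. Rounds are numbered from $0$.

## 2 Preliminaries: Delay as Optimism in Games

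Let $w\in\mathbb R^d$ stack the players' actions, and let $F(w)$ stack the gradients of their losses with respect to their own actions.

**Assumption 1** (Monotone game with condition number $\kappa$). *$F$ is continuous, and $\langle F(w)-F(u),w-u\rangle\ge0$ for all $w,u$. There are a point $w^*$ and constants $0<\mu\le L$ such that*
$$\mu|w-w^*|\le|F(w)|\le L|w-w^*|\quad\text{for all }w.$$
*We set $\kappa=L/\mu$.*

Strong monotonicity is not assumed. The basic example is the bilinear game $\min_x\max_y x^\top By$, where the square matrix $B$ has singular values in $[\mu,L]$. In the scalar game $\omega xy$, we identify $(x,y)$ with $w=x+iy$, so that $F(w)=-i\omega w$.

The gradient $g_s=F(w_s)$ arrives at the end of round $s+D_s$. *Delayed gradient play* applies it once, on arrival, as in Quanrud & Khashabi (2015):
$$w_{t+1}=w_t-\sum_{s:\,s+D_s=t}\eta_sg_s,\qquad\eta_s\ge0.\tag{DGP}$$
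For a constant step size $\eta$, the reduction of Flaspohler et al. (2021, Lem. 1) rewrites DGP as optimistic follow-the-regularized-leader:
$$w_t=\arg\min_w\ \langle g_{0:t-1}+\tilde g_t,w\rangle+\tfrac1{2\eta}|w-w_0|^2\quad\text{with}\quad\tilde g_t=-\sum_{s<t\le s+D_s}g_s.$$
The players use no other hint.

## 3 Learning with In-order Delay

Feedback arrives *in order* if $s+D_s$ is nondecreasing in $s$. Our first result, proved in App. A, confirms that the implicit hint is then a bad one.

**Theorem 1** (In-order delay never helps). *Let $F(w)=A(w-w^*)$ with $A$ skew-symmetric, as in a bilinear game. If feedback arrives in order, then the DGP iterates satisfy*
$$|w_t-w^*|^2\ge|w_0-w^*|^2+\sum_{s:\,s+D_s<t}\eta_s^2|g_s|^2 .$$

Without delay, this holds with equality. Thm. 1 covers every constant delay. It also covers the hint-free Euclidean case of the variable-delay mirror descent of Flaspohler et al. (2021), which uses only the longest fully observed prefix of the gradients.

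The order assumption cannot be dropped. Take the game $xy$ with $\eta_s=1$. Withhold the first eight gradients, deliver the next six on time, and release the eight together with the last of the six. Then
$$w_{14}=\big((1+i)^6+8i\big)w_0=0 .$$
The play turned through three quarters of a circle while the old gradients waited, so they arrived pointing at the equilibrium. This is the mechanism behind the rest of the paper:

> *A gradient that has been overtaken for long enough becomes a good hint.*

**Related work** Without delay, Shugart & Altschuler (2025) show that gradient descent-ascent fails on $xy$ whenever its step sizes are nonnegative, or equal across players, or constant. Thm. 1 was suggested by the theorem of Chudnovsky & Seymour (2007) that claw-free graphs have real-rooted independence polynomials. In the scalar game, $w_t/w_0$ is a weighted independence polynomial of the intersection graph of the intervals $[s,s+D_s]$, and in-order arrival excludes claws. Our proof is direct.

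## 4 Learning with Out-of-order Delay

The example above is tuned to one game. We now give a single delay law that works for all games satisfying Assump. 1.

### 4.1 A Stabilizing Delay Law

For constants $p,K,\beta>0$, set
$$\eta=\beta^2\mu^2/L^3,\qquad a=\eta\mu/K,\qquad b=K\eta L.\tag{1}$$
Let $G_0,\dots,G_3$ be independent geometric variables on $\{1,2,\dots\}$. The mean of $G_0$ is $1/b$, and the others have mean $1/a$. Define
$$D=\begin{cases}0&\text{with probability }1-p,\\ G_0+G_1+G_2&\text{with probability }p/4,\\ G_0+G_1+G_2+G_3&\text{with probability }3p/4.\end{cases}\tag{LATE}$$
Most gradients are on time, and the rest are late by about $\kappa^3$ rounds.

The following heuristic motivates this law but is not used in the proofs. In the game $\omega xy$, the play turns by about $\nu=\eta\omega$ per round, and a gradient of age $n$ pushes it outward at rate $\nu\sin(\nu n)$. For $a\ll\nu\ll b$,
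$$\nu\,\mathbb E\sin(\nu D)\approx-\tfrac p4\big(a^3/\nu^2+a^2/b\big).$$
The late gradients thus pull inward over the whole frequency band. The step size in (1) is small enough for this pull to beat the outward drift $\nu^2/2$ caused by discrete steps.

### 4.2 Last-iterate Convergence

**Theorem 2** (Convergence by delay alone). *There are absolute constants $p,K,\beta,c,C>0$ with the following property. Under Assump. 1, if $\eta_s=\eta$ and the delays are i.i.d. with law LATE, then the DGP iterates satisfy, for all $w_0$ and $T$,*
$$\mathbb E|w_T-w^*|^2\le Ce^{-cT/\kappa^4}|w_0-w^*|^2 .$$

The step sizes here are positive, equal across players, and constant. Without delay, each of these properties alone rules out convergence in a bilinear game.

The proof, in App. B, does not linearize the game. Its main difficulty is that LATE amplifies very slow motion, which a nonlinear $F$ can generate from fast motion. We show that a monotone operator can do so only by dissipating more energy than the delay adds.

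Summing the bound of Thm. 2 shows that $w_T\to w^*$ almost surely. It also recovers a second familiar benefit of optimism.

**Corollary 3** (Bounded regret). *In the setting of Thm. 2, let $r=|w_0-w^*|$. If player $j$ has a loss convex in its own action, then, for every comparator $u$ and horizon $T$,*
$$\mathbb E\,\mathrm{Regret}^j_T(u)=O\big(L\kappa^4r\,(r+|u-w^{*,j}|)\big).$$

Indeed, the regret in round $t$ is at most $L|w_t-w^*|(|w_t-w^*|+|u-w^{*,j}|)$.

**Related work** Existing guarantees for delayed games hold in spite of the delay. They rely on optimism (Ao et al., 2022; Fujimoto et al., 2025; 2026; Esposito et al., 2026), or on extragradients, anchoring, averaging, or strong monotonicity (Adibi et al., 2023; Censor & Shehu, 2026). We know of no earlier result in which the delay is what makes gradient play converge. In control theory, it is classical that delay can damp an oscillator (Abdallah et al., 1993) and that spreading delays out can promote stability (Atay, 2003). Mitliagkas et al. (2016) observed that geometric delays act like heavy-ball momentum, but simultaneous heavy-ball play does not converge in bilinear games (Zhang & Yu, 2020). Our proof borrows the virtual iterate of Mania et al. (2017) and is a passivity argument in the spirit of Zames & Falb (1968).

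## 5 The Price of Replacing Optimism with Delay

To show that the exponent $4$ cannot be improved, we consider all *nonnegative methods*
$$w_t=w_{t-1}-\sum_{s<t}\eta_{s,t}\,g_s,\qquad\eta_{s,t}\ge0.\tag{NN}$$
This class contains DGP with any delays and step sizes. It also permits dropping gradients, reusing them, and nonnegative time-varying momentum. It excludes optimism, which retracts each hint after using it.

In the game $\omega xy$, a nonnegative method plays $w_t=P_t(i\omega)w_0$, where
$$P_0=1,\qquad P_t(\zeta)=P_{t-1}(\zeta)+\zeta\sum_{s<t}\eta_{s,t}P_s(\zeta).\tag{2}$$

### 5.1 A Waterbed Inequality

**Theorem 4** (Waterbed inequality). *There are a bounded probability density $\varphi$ on $[0,1]$ and a constant $c_0>0$ with the following property. For every $T$ and every $P=P_T$ as in (2), the function $\tau(x)=x^{-1}\log P(x)$ is nonincreasing on $(0,\infty)$. Moreover, for all $R>0$,*
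$$\int_0^1\varphi(s)\log|P(iRs)|\,ds\ \ge\ c_0R\big(\tau(R)-\tau(2R)\big)\ \ge\ 0 .$$

The proof is in App. C. The density $\varphi$ depends on neither the method nor the horizon, and its support is bounded. Taking $R=L$, contraction on $[\mu,L]$ must therefore be paid for by growth on the short interval $[0,\mu]$. The payment cannot be moved to frequencies above $L$.

### 5.2 Matching Lower Bounds

Call a nonnegative method *oblivious* if its weights have finite means and a joint law that does not depend on the game. The law may depend on $\mu$, $L$, and $T$. The next two results are proved in App. D.

**Theorem 5** (Optimality of $\kappa^4$). *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\epsilon\in(0,1)$, and $w_0\ne0$. If an oblivious nonnegative method satisfies $\mathbb E|w_T|^2\le\epsilon^2|w_0|^2$ in the game $\omega xy$ for every $\omega\in[\mu,L]$, then*
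$$T\ge c\,\kappa^4\log(1/\epsilon).$$

For $\epsilon\le1/2$, this matches Thm. 2 up to a constant factor. Hence i.i.d. delays with a constant step size are as fast as the best designed schedule, and scalar bilinear games are as hard as all games satisfying Assump. 1.

**Corollary 6** (No rate without a condition number). *For every oblivious nonnegative method and all $T$ and $L$, some game $\omega xy$ with $\omega\in(0,L]$ has $\mathbb E|F(w_T)|\ge cL|w_0|$. Here $c>0$ is an absolute constant.*

By contrast, optimistic play achieves $|F(w_T)|=O(L|w_0|/\sqrt T)$ in all of these games (Golowich et al., 2020).

**Related work** Polynomial lower bounds for unrestricted first-order methods in bilinear games are of order $\kappa\log(1/\epsilon)$ (Ibrahim et al., 2020), and negative step sizes attain that order (Shugart & Altschuler, 2025). Those arguments use only the degree of $P_T$, whereas ours uses the signs in (2). Thm. 4 is modeled on the sensitivity integral of Bode (1945). That integral runs over all frequencies, so it would not confine the compensating growth to $[0,\mu]$.

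## 6 Conclusion

In bilinear games, the hint implicit in a delay is never helpful when feedback arrives in order. Out of order, it can replace optimism in every game satisfying Assump. 1, at the optimal cost of $\Theta(\kappa^4\log(1/\epsilon))$ rounds. Sorting late feedback back into order can thus turn convergent play into divergent play.

Our results concern unconstrained Euclidean play, and we have not optimized the constants. We leave open 1) global convergence on the simplex, for instance for hint-free delayed regret matching, and 2) the optimal exponent when the players follow different schedules, which Thm. 5 does not cover.

## A Proof of Thm. 1: In-order delay never helps

Take $w^*=0$ and diagonalize $A$ unitarily. Fix one coordinate, on which $-A$ acts as multiplication by $i\omega$. After complex conjugation if necessary, $\omega\ge0$.

Let $z_j$ be this coordinate of $w_0-\sum_{s<j}\eta_sg_s$, and let $m(j)\le j$ count the gradients delivered before round $j$. The function $m$ is nondecreasing. Since feedback arrives in order, the coordinate of $w_j$ is $z_{m(j)}$. Hence
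$$z_{j+1}=z_j+i\omega\eta_jz_{m(j)} .$$

We claim that $|z_{j+1}|^2\ge|z_j|^2+|\omega\eta_jz_{m(j)}|^2$. This is trivial if $z_0=0$. Otherwise, suppose inductively that $z_0,\dots,z_j$ are nonzero and have real arguments satisfying
$$\alpha_0\le\dots\le\alpha_j\le\alpha_{m(j)}+\pi/2 .$$
The increment is either zero or has argument $\alpha_{m(j)}+\pi/2\in[\alpha_j,\alpha_j+\pi/2]$. Its inner product with $z_j$ is therefore nonnegative, which proves the claim for $j$. Moreover, $z_{j+1}$ has an argument $\alpha_{j+1}\in[\alpha_j,\alpha_{m(j)}+\pi/2]$. Since $\alpha_{m(j)}\le\alpha_{m(j+1)}$, the induction continues.

Summing the claim over $j<m(t)$ and over all coordinates proves the theorem. ∎

## B Proof of Thm. 2: Convergence by delay alone

The case $w_0=w^*$ is trivial, so we translate and rescale to make $w^*=0$ and $|w_0|=1$. We choose $p\le1/4$ small, then $K\ge2$ large, and finally $\beta\le1/(10K^3)$ small. Below, $C_0$ denotes numerical constants and $C$ denotes constants that depend only on $p$. Both may change from line to line.

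Put $\theta=a/b$, $\delta=\beta^3/\kappa^4$, and $\rho=1+\delta$. By (1),
$$\theta\le\tfrac14,\qquad\eta L=b/K,\qquad b^2\le\delta=\beta K^3a\theta\le\beta Ka\le a/10.\tag{3}$$
Fix $T\ge1$ and define
$$\|u\|^2=\sum_{t=0}^{T-1}\rho^t\,\mathbb E|u_t|^2,\qquad N=\eta^2\|g\|^2,\qquad h_t=\langle g_t,w_t\rangle,\qquad H=\eta\sum_{t=0}^{T-1}\rho^t\,\mathbb Eh_t .$$
Monotonicity gives $h_t\ge0$.

### B.1 A linear system for the missing feedback

We realize LATE with four waiting rooms. At the end of round $s$, the gradient $g_s$ enters room 0 with probability $p$ and is otherwise delivered. In each later round, it leaves room 0 with probability $b$, or any other room with probability $a$. Room 0 leads to room 1, and room 1 leads to room 2. Room 2 leads to room 3 with probability $3/4$ and otherwise to delivery. Room 3 leads to delivery. Different gradients move independently.

Let $m^j_t$ be $\eta/p$ times the sum of the gradients in room $j$ at the start of round $t$. Define $v_t=w_0-\eta g_{0:t-1}$ and
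$$y^0=v+m^0,\quad y^1=y^0+m^1,\quad y^2=y^1+m^2,\quad y^3=y^2+\tfrac43m^3,\quad\ell=\tfrac14(y^2+3y^3).$$
Then $\ell=v+\sum_jm^j$ and $w=v+p\sum_jm^j$, so
$$w=(1-p)v+p\ell.\tag{4}$$

A dot denotes the expected increment in round $t$ given all earlier moves. The rules of the rooms give
$$\dot m^0=\eta g-bm^0,\quad\dot m^1=bm^0-am^1,\quad\dot m^2=a(m^1-m^2),\quad\dot m^3=a(\tfrac34m^2-m^3).$$
The state $Z=(v,y^0,\dots,y^3)$ therefore satisfies
$$\dot v=-\eta g,\qquad\dot y^0=b(v-y^0),\qquad\dot y^j=a(y^{j-1}-y^j)\quad(j=1,2,3).\tag{5}$$

Define $\bar m^j$ and $\bar y^j$ by replacing each room indicator with its unconditional probability. The actual increments of $\bar y^j$ obey (5), and $\bar y^j_0=w_0$. Thus
$$\bar y^j_t=(k_j*v)_t=\sum_nk_j(n)\,v_{t-n},$$
where $k_j$ is the law of $G_0+\dots+G_j$ and $v_s=w_0$ for $s<0$.

### B.2 Smoothing and noise bounds

Let $G$ be $D$ or a sum of some of $G_0,\dots,G_3$, and let $k$ be its law. Since $\mathbb E(1+a/2)^{G_j}\le2$ and $\delta\le a/10$, Markov's inequality gives
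$$\rho^n\,\mathbb P(G\ge n)\le16(1-a/4)^n,\qquad\text{and hence}\qquad\mathbb E\rho^G\le8.\tag{6}$$
If a sequence $u$ equals a fixed vector $u_-$ at negative times, Jensen's inequality then yields
$$\|k*u\|^2\le8\|u\|^2+64|u_-|^2/a.\tag{7}$$

**Lemma 7** (Noise and fast components). *For each $j$, and for $\beta$ small enough,*
$$a\|y^j-\bar y^j\|^2+\rho^T\,\mathbb E|y^j_T-\bar y^j_T|^2\le CN,\tag{8}$$
$$N\le\delta\|Z\|^2\le C\delta\|v\|^2+C,\tag{9}$$
$$a\theta\|y^0-v\|^2\le CK^{-2}a\theta\|v\|^2+C(N+1).\tag{10}$$
*The increments $\Delta Z_t=Z_{t+1}-Z_t$ satisfy $\|\Delta Z\|^2\le C\delta\|Z\|^2$.*

*Proof.* Write $m^j_t-\bar m^j_t=\frac\eta p\sum_{s<t}(I_s-\mathbb EI_s)g_s$, where $I_s$ indicates that gradient $s$ is in room $j$ at time $t$. The vector $g_s$ is determined by the itineraries of the gradients before $s$, and $I_s$ is independent of those itineraries. The summands are therefore orthogonal in $L^2$, and
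$$\mathbb E|m^j_t-\bar m^j_t|^2\le\frac{\eta^2}{p^2}\sum_{s<t}\mathbb P(D\ge t-s)\,\mathbb E|g_s|^2 .$$
Together with (6), this proves (8).

By (4), $|w|\le|Z|$. Hence $N\le(b/K)^2\|Z\|^2\le\delta\|Z\|^2$. By (7) and (8), $\|Z\|^2\le C\|v\|^2+C(N+1)/a$. Since $\delta/a\le\beta K$, the term involving $N$ can be absorbed when $\beta$ is small. This gives $\|Z\|^2\le C\|v\|^2+C/a$ and proves (9).

Next, $\bar y^0-v=\frac\eta b\,k_0*g$, where $g_s=0$ for $s<0$. So $\|\bar y^0-v\|^2\le8N/b^2\le8\|Z\|^2/K^2$. Combining this with (8) and the bound on $\|Z\|$ proves (10).

Finally, (5) gives $\|\dot Z\|^2\le N+Cb^2\|Z\|^2$. Given the past, the gradients move independently, and a move of gradient $s$ changes $Z$ by at most $C\eta|g_s|$. The conditional variance of $\Delta Z_t$ is thus at most $C\eta^2\sum_s|g_s|^2\,\mathbb P(s\text{ moves in round }t\mid\text{past})$. Each gradient moves at most five times, never after round $s+D_s$, and its itinerary is independent of $g_s$. By (6), $\|\Delta Z-\dot Z\|^2\le CN$. The last claim now follows from (3) and (9). ∎

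### B.3 Slow components

The next lemma says that an average of plays can be far from equilibrium only if the plays dissipate energy or their average gradient is large.

**Lemma 8** (Averages under a monotone operator). *Let $\hat w$, $\hat g$, and $\hat h$ be the averages of $w$, $F(w)$, and $\langle F(w),w\rangle$ under a finitely supported probability measure. Then*
$$|\hat w|^2\le8\hat h/\mu+4|\hat g|^2/\mu^2 .$$

*Proof.* For continuous monotone $F$, the map $u\mapsto u+F(u)/\mu$ is onto $\mathbb R^d$ (Minty, 1962). Choose $u$ with $u+F(u)/\mu=\hat w$. Averaging $\langle F(w)-F(u),w-u\rangle\ge0$ gives
$$|F(u)|^2/\mu\le\hat h+|\hat g||u| .$$
Since $|u|\le|F(u)|/\mu$, we obtain $|F(u)|^2\le2\mu\hat h+|\hat g|^2$. Finally, $|\hat w|\le2|F(u)|/\mu$. ∎

**Lemma 9** (Slow components). *For $p$ small and $K$ large, $\Lambda=a(\|y^2\|^2+\|y^3\|^2)$ satisfies*
$$\Lambda\le\tfrac CK\big(H+a\|y^1\|^2\big)+C(N+1).$$

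*Proof.* Extend $w$, $g$, and $h$ by zero to negative times, which is consistent with $F(0)=0$. Let $\hat w$, $\hat g$, and $\hat h$ be their convolutions with $k_2$. Then
$$\eta\hat g_t=\bar y^2_t-\bar y^2_{t+1}=a(\bar y^2_t-\bar y^1_t).$$
Apply Lem. 8 at each time, and use $a=\eta\mu/K$, (6), and (8):
$$a\|\hat w\|^2\le\frac{64H}K+\frac{4a}{K^2}\|\bar y^1-\bar y^2\|^2\le\frac{64H}K+\frac{C_0}{K^2}\big(a\|y^1\|^2+\Lambda\big)+CN.\tag{11}$$

Extend $\ell$ to negative times by $-(1-p)w_0/p$, so that (4) holds at all times. Then $(1-p)\bar y^2=\hat w-p\,k_2*\ell$. Also, $\bar y^3$ is the convolution of $\bar y^2$ with the law of $G_3$, and $a\|\ell\|^2\le\Lambda$. By (7) and (8),
$$\Lambda\le C_0a\|\hat w\|^2+C_0p^2\Lambda+C(N+1).$$
Substitute (11). The terms $C_0p^2\Lambda$ and $C_0\Lambda/K^2$ can be absorbed when $p$ is small and $K$ is large. ∎

### B.4 The energy inequality

Let $q=y^1+2y^2-3y^3$ and $q'=y^1-5y^2+3y^3$. By (5),
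$$\dot\ell=\tfrac a4q,\qquad\dot q=a(y^0+q'),\qquad\dot q+\theta\dot y^0=a(v+q').$$
Consider the quadratic form
$$V(Z)=\tfrac{1-p}2|v|^2+p\langle v,\ell\rangle-\tfrac p8|q+\theta y^0|^2 .$$
In its derivative along (5), the two terms containing $\langle v,q\rangle$ cancel. With (4), we get
$$\langle\nabla V(Z),\dot Z\rangle=-\eta h-\tfrac{pa}4\big[\theta\langle y^0,v\rangle+\theta\langle y^0,q'\rangle+\langle q,q'\rangle\big].$$
We have $2\langle y^0,v\rangle=|y^0|^2+|v|^2-|y^0-v|^2$ and $2\langle y^0,q'\rangle\ge-|y^0|^2-|q'|^2$. Since $\theta\le1/4$, the bracket is at least
$$\tfrac\theta2\big(|v|^2-|y^0-v|^2\big)+\langle q,q'\rangle-\tfrac18|q'|^2 .$$
The coefficient of $|y^1|^2$ in the last two terms is $7/8$. By Young's inequality, their sum is at least $\frac12|y^1|^2-C_0(|y^2|^2+|y^3|^2)$.

Since $V$ is quadratic, $V(Z_{t+1})-V(Z_t)=\langle\nabla V(Z_t),\Delta Z_t\rangle+V(\Delta Z_t)$, and $|V(Z)|\le C_0|Z|^2$. Take expectations, multiply by $\rho^t$, and sum by parts over $t<T$. The bound on $\|\Delta Z\|$ in Lem. 7 gives
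$$\rho^{T-1}\mathbb EV(Z_T)\le C-H-\tfrac{pa}8\|y^1\|^2-\tfrac{pa\theta}8\big(\|v\|^2-\|y^0-v\|^2\big)+C\Lambda+C\delta\|Z\|^2 .$$
By (9), (10), Lem. 9, and $\delta=\beta K^3a\theta$, the right side is at most
$$C-\Big(1-\frac CK\Big)H-\Big(\frac p8-\frac CK\Big)a\|y^1\|^2-\Big(\frac p8-\frac C{K^2}-C\beta K^3\Big)a\theta\|v\|^2 .$$
Taking $K$ large and then $\beta$ small yields
$$\rho^T\,\mathbb EV(Z_T)\le C-\tfrac p{16}a\theta\|v\|^2.\tag{12}$$

It remains to control the negative part of $V$. We have $V(Z)\ge\frac14|v|^2-C_0p\sum_j|y^j|^2$. Let $S_T=\max_{t\le T}\rho^t\,\mathbb E|v_t|^2$. Jensen's inequality, (6), and (8) give
$$\rho^T\,\mathbb E|y^j_T|^2\le16S_T+CN.\tag{13}$$
Insert these bounds into (12), and absorb the term $CN$ using (9), decreasing $\beta$ if necessary. For every $T\ge1$, we obtain
$$\tfrac14\rho^T\,\mathbb E|v_T|^2+\tfrac p{32}a\theta\|v\|^2\le C+C_0pS_T.\tag{14}$$

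Choose $p$ with $C_0p\le1/8$. Applying (14) at all horizons up to $T$ gives $S_T\le C$. Then (14) gives $a\theta\|v\|^2\le C$, and (9) gives $N\le C$. By (4) and (13), $\mathbb E|w_T|^2\le C(1+\beta^3/\kappa^4)^{-T}$. ∎

## C Proof of Thm. 4: Waterbed inequality

For $x>0$, write
$$f(x)=\log P(x),\qquad E(x)=f(x)-xf'(x),\qquad e(x)=E(x)/x^2=-\tau'(x).$$
The function $E$ vanishes for an exponential. It measures how far the method is from undelayed play in continuous time.

### C.1 Three polynomial inequalities

**Lemma 10** (Properties of nonnegative methods). *For $x>0$, $y\in\mathbb R$, and $x'\ge x$, we have $E(x)\ge0$ and*

- *(a)* $f(x)\le\sqrt{2TE(x)}+E(x)$,
- *(b)* $\log|P(x+iy)|\le f(x)+4(x^2+y^2)\,e(x)$,
- *(c)* $\tau(x)-\tau(x')\le2x'e(x)$.

*Proof.* Fix $x$, and put
$$r_{s,t}=x\eta_{s,t}\frac{P_s(x)}{P_t(x)},\qquad r_t=\sum_{s<t}r_{s,t}=1-\frac{P_{t-1}(x)}{P_t(x)} .$$
By (2), $Y_t=P_t(\xi x)/P_t(x)$ satisfies
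$$Y_t=(1-r_t)Y_{t-1}+\xi\sum_{s<t}r_{s,t}Y_s.\tag{15}$$

Consider a Markov chain that starts at $T$ and stops at $0$. From state $t$, it *jumps* to $s$ with probability $r_{s,t}$ and otherwise *steps* to $t-1$. By (15), $Y_T$ is the generating function of the number of jumps. If $\pi_t$ is the probability of visiting $t$, then $xf'(x)=\sum_t\pi_tr_t$.

Since $f(x)=-\sum_t\log(1-r_t)$, we have $E(x)=E_1+E_2$, where
$$E_1=f(x)-r_{1:T}\ge\tfrac12\sum_tr_t^2,\qquad E_2=\sum_t(1-\pi_t)r_t\ge0 .$$
A state is unvisited exactly when a jump passes over it, and at most one jump can do so. Hence also $E_2=\sum_{s<t}\pi_t\,r_{s,t}\,r_{s+1:t-1}$. Adding the two expressions for $E_2$ gives
$$J:=\sum_{s<t}r_{s,t}\min(1,r_{s+1:t-1})\le2E_2 .$$

(a) Apply the Cauchy–Schwarz inequality to $r_{1:T}$ in $f(x)=r_{1:T}+E_1$.

(b) Take $\xi=1+iy/x$ and $M_t=\max_{s\le t}|Y_s|$. By (15), $|Y_j-Y_{j-1}|\le2|\xi|r_jM_{j-1}$. Thus, for $s<t$,
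$$|Y_s-Y_{t-1}|\le2|\xi|M_{t-1}\min(1,r_{s+1:t-1}).$$
Rewrite (15) as
$$Y_t=\big(1+(\xi-1)r_t\big)Y_{t-1}+\xi\sum_{s<t}r_{s,t}(Y_s-Y_{t-1}).$$
Since $\xi-1$ is purely imaginary, $|1+(\xi-1)r_t|\le1+|\xi|^2r_t^2/2$. Multiplying the resulting bounds on $M_t/M_{t-1}$ gives
$$\log M_T\le2|\xi|^2\Big(\sum_tr_t^2+J\Big)\le4|\xi|^2E(x).$$

(c) Let $\lambda=x'/x\ge1$, and define
$$\tilde r_t=\sum_{s<t}r_{s,t}\exp(-\lambda r_{s+1:t-1})\le r_t,\qquad Q_t=\prod_{j\le t}(1+\lambda\tilde r_j).$$
We have $x'\eta_{s,t}\ge\lambda r_{s,t}$ and $Q_s\ge Q_{t-1}\exp(-\lambda r_{s+1:t-1})$. Induction in (2) therefore gives $P_t(x')\ge Q_t$. Since $1-\exp(-\lambda z)\le\lambda\min(1,z)$ for $z\ge0$,
$$f(x')\ge\lambda\tilde r_{1:T}-\tfrac{\lambda^2}2\sum_tr_t^2\ge\lambda r_{1:T}-\lambda^2(J+E_1)\ge\lambda f(x)-2\lambda^2E(x).$$
Dividing by $x'$ proves (c). ∎

### C.2 Harmonic measure on a slit triangle

We now transfer information from the real axis to the imaginary axis by subharmonicity. The Schwarz–Christoffel map
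$$\chi(\zeta)=c_*\int_0^\zeta(1+z^2)^{-3/4}dz,$$
normalized by $\chi(i)=i$, sends the right half-plane onto the triangle with vertices $-i$, $i$, and $1$. It sends $[0,\infty)$ onto $[0,1)$.

Fix a small $\sigma>0$. Run planar Brownian motion from $\sigma/\sqrt2$ until it hits the imaginary axis or the slit $[\sigma,\infty)$. The map $\zeta\mapsto\zeta/\sqrt{\sigma^2-\zeta^2}$ sends this slit domain onto the right half-plane and the starting point to $1$. Pulling back the Poisson kernel, the modulus $s$ of the exit point has density
$$\frac{2\sigma^2}{\pi(2s^2+\sigma^2)\sqrt{s^2+\sigma^2}}\le\min\Big(\frac1\sigma,\frac{\sigma^2}{s^3}\Big)\quad\text{on the imaginary axis,}$$
$$\frac{2\sigma^2}{\pi(2s^2-\sigma^2)\sqrt{s^2-\sigma^2}}\ge\frac{\sigma^2}{\pi s^3}\quad\text{on the slit.}$$

Let $U$ be the image of the exit point under $\chi$, and put $X=\operatorname{Re}U$, $x_0=\chi(\sigma/\sqrt2)$, and $x_1=\chi(\sigma)$. The following hold with constants $c,C>0$ independent of $\sigma$.

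1. On the event $U\in[-i,i]$, the modulus $|U|$ has a bounded density $\varphi_\sigma$. This is because $|\chi'|\ge c_*$ on that segment.
2. On the event that $U$ lies on a slanted side, $X$ has density at most $C\sigma^2x^3$. Indeed, for $s>1$, the coordinate $x=\operatorname{Re}\chi(is)$ satisfies $dx/ds=c_*(s^2-1)^{-3/4}/\sqrt2$. Hence $x\ge c\min(1,(s-1)^{1/4})$, while the density is at most $C\sigma^2\min(1,(s-1)^{3/4})$.
3. For $x\in[x_1,1/2]$, the slit contributes $\mathbb P(X>x)\ge c\sigma^2/x^2$. This is because $\chi^{-1}(x)\le Cx$ on that interval.

The function $\operatorname{Re}\chi$ is bounded and harmonic, so $\mathbb EX=x_0$. The function $\log|P\circ\chi|$ is subharmonic and bounded above. Write $u(s)=\log|P(is)|$, which is even in $s$. Using Lem. 10(b) on the slanted sides, where $|U|\le1$, we get
$$f(x_0)\le\mathbb E\log|P(U)|\le\int_0^1\varphi_\sigma u+\mathbb Ef(X)+C\sigma^2\int_0^1e(x)x^3dx .$$
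Since $\mathbb EX=x_0$, we have $f(x_0)-\mathbb Ef(X)=\mathbb E[X(\tau(x_0)-\tau(X))]$. As $\tau'=-e$, this equals
$$\int_{x_0}^1e(x)\,\mathbb E[X;X>x]\,dx-\int_0^{x_0}e(x)\,\mathbb E[X;X<x]\,dx .$$
Only the slanted sides contribute to the second integral. Facts 2 and 3 now give constants $c_1,C_1>0$, independent of $\sigma$ and $P$, such that
$$\sigma^{-2}\int_0^1\varphi_\sigma u\ \ge\ c_1\int_{x_1}^{1/2}\frac{e(x)}x\,dx-C_1\int_0^1e(x)x^3dx.\tag{16}$$

### C.3 Absorbing the error

Choose $x_2\in(0,1/2]$ with $C_1x_2^4\le c_1/3$. Then fix $\sigma$ so small that $c_1\log(x_2/x_1)\ge6C_1$. Let $W=\frac{c_1}3\int_{x_1}^{x_2}e(x)\,dx/x$, so that the positive term in (16) is at least $3W$.

The choice of $x_2$ gives $C_1\int_{x_1}^{x_2}e(x)x^3dx\le W$. Lem. 10(c) with $x'=1$ gives $e(x)\ge\frac12\int_{x_2}^1e$ for $x\le x_2$. The choice of $\sigma$ then gives $C_1\int_{x_2}^1e\le W$. Hence
$$\sigma^{-2}\int_0^1\varphi_\sigma u\ \ge\ \frac{c_1}3\int_{x_1}^{x_2}E(x)x^{-3}dx-C_1\int_0^{x_1}E(x)\,x\,dx.\tag{17}$$

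We remove the remaining error by averaging over scales. The polynomial $P(R\,\cdot)$ is again of the form (2), and its functions $u$, $E$, and $\tau$ are $u(R\,\cdot)$, $E(R\,\cdot)$, and $R\tau(R\,\cdot)$. Apply (17) to it, and integrate against $R^{1/2}dR$ over $(0,1)$.

The left side becomes $\int_0^1\tilde\varphi u$, where
$$\tilde\varphi(s)=\sigma^{-2}\int_s^1\varphi_\sigma(s/R)\,R^{-1/2}dR$$
is nonnegative, bounded, and not almost everywhere zero. On the right side,
$$\int_0^1E(Rx)R^{1/2}dR=x^{-3/2}I(x)\quad\text{for}\quad I(x)=\int_0^xE(s)s^{1/2}ds .$$
Since $I$ is nondecreasing and $x^{-9/2}\ge1/x$ on $(0,1]$,
$$\int_0^1\tilde\varphi u\ \ge\ I(x_1)\Big(\frac{c_1}3\int_{x_1}^{x_2}x^{-9/2}dx-2C_1\sqrt{x_1}\Big)\ \ge\ 2C_1(1-\sqrt{x_1})\,I(x_1).$$

Lem. 10(c) with $x'=2$ gives $E(s)\ge s^2(\tau(1)-\tau(2))/4$ for $s\le1$. So $I(x_1)$ is at least an absolute constant times $\tau(1)-\tau(2)$. Normalizing $\tilde\varphi$ proves the theorem for $R=1$. Applying that case to $P(R\,\cdot)$ proves it for all $R>0$. ∎

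## D Proofs of Thm. 5 and Cor. 6: Lower bounds

### D.1 Proof of Thm. 5: Optimality of $\kappa^4$

We have $0\le E(x)\le f(x)\le x\sum_{s,t}\eta_{s,t}$, so these quantities are integrable. In this proof, $f$, $\tau$, and $E$ denote their expectations. Let $\gamma=\log(1/\epsilon)$ and $\Phi=\sup\varphi\ge1$.

For $\omega\in[\mu,L]$, Jensen's inequality gives $\mathbb E\log|P(i\omega)|\le-\gamma$. For $\omega\in[0,\mu]$, we have $\mathbb E\log|P(i\omega)|\le f(\mu)$, because $P$ has nonnegative coefficients. If $2\Phi\mu\le R\le L$, then $\varphi$ gives $[0,\mu/R]$ mass at most $\Phi\mu/R\le1/2$. Taking expectations in Thm. 4 yields
$$\frac\gamma2+c_0R\big(\tau(R)-\tau(2R)\big)\le\frac{\Phi\mu f(\mu)}R.\tag{18}$$

We first bound $f(\mu)$. Let $M=\max(2\Phi,4\Phi/c_0)$, assume $\kappa\ge M$, and choose $R_0=2^{-n}L\in[M\mu,2M\mu)$ with $n\ge0$ an integer. Divide (18) by $c_0R$ and sum over $R=R_0,2R_0,\dots,L$. Since $f(\mu)\le f(R_0)=R_0\tau(R_0)$,
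$$\tau(R_0)-\tau(2L)\le\frac{2\Phi\mu f(\mu)}{c_0R_0^2}\le\frac{\tau(R_0)}2 .$$
Hence $f(\mu)\le4M\mu\,\tau(2L)$.

Now put $\Gamma=L\tau(2L)$. At $R=L$, (18) gives an absolute constant $C$ such that
$$\gamma+L\big(\tau(L)-\tau(2L)\big)\le C\Gamma/\kappa^2.\tag{19}$$
In particular, $\Gamma\ge\kappa^2\gamma/C>0$.

Since $\tau(L)-\tau(2L)=\int_L^{2L}E(x)x^{-2}dx$, (19) also provides $x\in[L,2L]$ with $E(x)\le2C\Gamma/\kappa^2$. By Lem. 10(a) and Jensen's inequality,
$$\Gamma\le f(x)\le\frac{\sqrt{4CT\Gamma}}\kappa+\frac{2C\Gamma}{\kappa^2} .$$
When $\kappa^2\ge4C$, this implies
$$T\ge\frac{\kappa^2\Gamma}{16C}\ge\frac{\kappa^4\log(1/\epsilon)}{16C^2}.\qquad∎$$

### D.2 Proof of Cor. 6: No rate without a condition number

For every realization of the weights, Thm. 4 gives
$$\int_0^1\varphi(s)\log\big(s|P(iLs)|\big)\,ds\ \ge\ \int_0^1\varphi(s)\log s\,ds\ \ge\ -\Phi .$$
By Jensen's inequality, $\int_0^1\varphi(s)\,s|P(iLs)|\,ds\ge\exp(-\Phi)$. Taking expectations, some $s\in(0,1]$ has $s\,\mathbb E|P(iLs)|\ge\exp(-\Phi)$. In the game with $\omega=Ls$, we have $|F(w_T)|=Ls\,|P(iLs)|\,|w_0|$, which proves the claim. ∎
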